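\documentclass[11pt]{article}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ut}{{\tilde u}}
\newcommand{\pht}{{\tilde\phi}}
\newcommand{\lin}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp weights and lifetimes for the out of equilibrium central limit
theorem when customers join the shortest of several queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\em Abstract\/}. In a network of $N$ queues with service rate $\beta$, each
customer of a Poisson stream of rate $N\alpha$ joins the shortest of $L\ge2$
sampled queues. For i.i.d.\ initial lengths, we find all weights $w$ for which
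the empirical tail satisfies a functional central limit theorem (CLT) on
$[0,T]$ in the norm $(\sum x(k)^2/w(k))^{1/2}$. The condition is
$\sum u_T(k)/w(k)<\infty$, where $u$ is the mean-field limit. For bounded
initial lengths and $t>0$, we show that $u_t(k)$ is of exact order
$L^{k/(L-1)}\exp(-\phi(t)L^k)$, with $\phi$ strictly decreasing. Hence the CLT
for a doubly exponential weight can break down at a finite time, after which it
never returns. The exponent $\phi$ also locates the longest queue. If
$\alpha<\beta$ and the network starts empty, then equilibrium invades the tail
as a front, whose speed governs the relaxation of $\phi$. We compute this speed
and find a phase transition. Below a critical load the speed does not depend on
the load, and for $L=2$ it is $\beta$ times the saturation constant
$0.3733\ldots$ of binary search trees. Above the critical load it is an
explicit function of the spectral gap of the linearized equation.
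\end{quote}

\section{Introduction}

\subsection{The queuing model}

Fix $\alpha,\beta>0$ and an integer $L\ge2$, and let $\rho=\alpha/\beta$. There
are $N\ge L$ queues, each with unlimited room and one exponential server of
rate $\beta$. At the points of a Poisson process of rate $N\alpha$, a customer
inspects a uniform sample of $L$ distinct queues and enters one of the shortest
among them, chosen uniformly. All these random inputs are independent.

We write $X^N_i(t)$ for the length of queue $i$, and $R^N_t(k)$ for the fraction
of the queues such that $X^N_i(t)\ge k$. Then $R^N_t$ belongs to the set
$\mathcal{V}$ of sequences $(v(k))_{k\ge0}$ which start from $v(0)=1$, are
nonincreasing, and tend to $0$. {\em Throughout the paper the $X^N_i(0)$ are
i.i.d., with $\PP(X^N_i(0)\ge k)=u_0(k)$ for a fixed $u_0$ in $\mathcal{V}$.}
This includes the network started empty.

\subsection{The law of large numbers}

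As $N\to\infty$, the process $R^N$ converges to the unique solution $u$ in
$\mathcal{V}$, starting at $u_0$, of
\begin{equation}
\label{ode}
\dot u_t(k)=\alpha\bigl(u_t(k-1)^L-u_t(k)^L\bigr)
-\beta\bigl(u_t(k)-u_t(k+1)\bigr),\qquad k\ge1,
\end{equation}
see Vvedenskaya et al.~\cite{VDK}, Mitzenmacher~\cite{M01} and
Graham~\cite{G00}. We write the right-hand side as $F=F_+-F_-$, where $F_+$ is
the term with $\alpha$ and $F_-$ the term with $\beta$.

For $\rho<1$ we use the following facts from \cite{VDK}. The flow preserves the
coordinatewise order. It has the fixed point
\[
\ut(k)=\rho^{(L^k-1)/(L-1)}=e^{-(L^k-1)\pht},
\qquad \pht=\frac{\log(1/\rho)}{L-1},
\]
and this point attracts all summable initial data.

\subsection{Central limit theorems and their norms}

Let $Z^N=\sqrt N(R^N-u)$. For a positive sequence $w=(w(k))_{k\ge1}$, let
$L_2(w)$ be the Hilbert space of sequences $x$ such that $x(0)=0$ and
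$\|x\|_{L_2(w)}^2=\sum_{k\ge1}x(k)^2/w(k)<\infty$. Graham~\cite{G03,G05} proves
a functional CLT for $Z^N$ in $L_2(w)$ with the weak topology, assuming that
\begin{equation}
\label{ratio}
0<\inf_k \frac{w(k+1)}{w(k)}\le\sup_k \frac{w(k+1)}{w(k)}<\infty,
\qquad \sum_{k\ge1}\frac{u_0(k)}{w(k)}<\infty .
\end{equation}
Such weights decay at most geometrically, so they cannot see the doubly
exponential tails for which the model is known. We ask {\em for which weights
the CLT is true, and for how long}.

A natural test case for $\rho<1$ is $\pi(k)=\rho^{-1}L^{k-1}\ut(k)$, the weight
for which the linearization of \eqref{ode} at $\ut$ is self-adjoint. It is set
aside as too strong in the equilibrium study \cite[Section~2.3]{G05}, because
the tails of a finite network are too heavy. The same obstacle exists out of
equilibrium. Considering $Nk$ arrivals and no service, we see that
$\PP(R^N_T(k)>0)\ge e^{-N(\alpha+\beta)T}(N\alpha T)^{Nk}/(Nk)!$, so that
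$\EE\|Z^N_T\|^2_{L_2(w)}=\infty$ for every doubly exponential weight. We shall
see that this does not prevent convergence in law.

The closest work beyond \cite{G03,G05} is that of Luczak and Norris~\cite{LN}.
They take $\rho<1$ and trajectories $u$ which stay below a multiple of $\ut$.
They obtain strong approximations of coordinate $k$ on the equilibrium scale
$\sqrt{\ut(k)/N}$, and approximate the top level by an $M/M/\infty$ queue. We
borrow from them the ideas of stopping the process, of discarding the levels
which are not reached, and of treating the input to the top level as nearly
Poisson. Out of equilibrium the true scale is $\sqrt{u_t(k)/N}$, which can be
doubly exponentially smaller or larger than theirs. Budhiraja and
Friedlander~\cite{BF} prove a CLT in unweighted $\ell_2$ for more general
routing rules. Luczak and McDiarmid~\cite{LM} show that in equilibrium the
longest queue is concentrated on two values, equal to $\log_L\log N+O(1)$.
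Mitzenmacher~\cite{M99} obtains doubly exponential bounds at finite times from
the analogue of \eqref{ode} without services.

We characterize the admissible weights, with no restriction on $w$, $u_0$ or
$\rho$ (Theorem~\ref{T:clt}). For bounded initial lengths we then make the
criterion explicit by finding the asymptotics of $u_t(k)$ for large $k$
(Theorem~\ref{T:tail}), and apply these to the longest queue
(Theorem~\ref{T:max}). Lastly, for $\rho<1$ and such initial data lying
strictly below $\ut$, we determine how fast the tail reaches equilibrium
(Theorem~\ref{T:front}). Section~\ref{S:res} states the results and
Section~\ref{S:proofs} proves them. We do not treat the network started from
its invariant law.

\section{The weights, the tail exponent and the front}
\label{S:res}

\subsection{The admissible weights}

The linearization of $F$ at $v$ is given by
\[
\lin(v)x(k)=\alpha Lv(k-1)^{L-1}x(k-1)
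-\bigl(\alpha Lv(k)^{L-1}+\beta\bigr)x(k)+\beta x(k+1).
\]
Let $Z_0$ be centered Gaussian with
$\EE Z_0(j)Z_0(k)=u_0(k)(1-u_0(j))$ for $j\le k$. Independently of $Z_0$, let
the $M(k)$ be independent continuous Gaussian martingales starting at $0$, with
brackets $\int_0^t(F_++F_-)(u_s)(k)\,ds$. The limit Ornstein-Uhlenbeck process
solves
\begin{equation}
\label{ou}
Z_t=Z_0+\int_0^t\lin(u_s)Z_s\,ds+M_t .
\end{equation}

Theorems~2.3 and~2.4 of \cite{G03} state that under \eqref{ratio} the operators
$\lin(v)$ are uniformly bounded on $L_2(w)$ and \eqref{ou} has a unique solution
there. Moreover, if $Z^N_0$ is tight and converges in law to $Z_0$, then $Z^N$
converges in law to $Z$ in the Skorokhod space over $L_2(w)$ with its weak
topology. We only use this for $w(k)=2^k$. Then \eqref{ratio} always holds, and
$Z^N_0$ converges by the CLT for i.i.d.\ vectors in Hilbert space. With $\Pi_n$
the projection on the first $n$ coordinates, it follows that
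\begin{equation}
\label{fidi}
\Pi_nZ^N\longrightarrow\Pi_nZ\quad\text{in law in }\DD([0,T],\RR^n),
\qquad n\ge1,\ T>0 .
\end{equation}

\begin{thm}
\label{T:clt}
Let $u_0$ be in $\mathcal{V}$, let $T>0$, and let $w$ be any positive sequence.
The following are equivalent.
\begin{itemize}
\item[(i)] $\sum_{k\ge1}u_T(k)/w(k)<\infty$.
\item[(ii)] $Z^N$ converges in law to $Z$ in $\DD([0,T],L_2(w))$, where $L_2(w)$
has its norm topology.
\item[(iii)] $\lim_{r\to\infty}\limsup_{N\to\infty}\PP(\|Z^N_T\|_{L_2(w)}>r)=0$.
\end{itemize}
\end{thm}

In this case we say that the CLT holds in $L_2(w)$ on $[0,T]$. Otherwise, by
(iii), the $Z^N_T$ are not even tight for the weak topology. If $\rho<1$ and
$u_0\le\ut$ then $u_T\le\ut$, and so the CLT holds in $L_2(\pi)$ on every
$[0,T]$.

\subsection{The tail exponent}

We now assume that $u_0$ has finite support, that is, the initial lengths are
bounded. The load $\rho$ is still arbitrary.

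\begin{thm}
\label{T:tail}
Let $u_0$ have finite support.

(a) There is a continuous strictly decreasing function
$\phi:(0,\infty)\to(0,\infty)$, with $\phi(0+)=\infty$, such that as
$k\to\infty$, locally uniformly in $t>0$,
\[
\log u_t(k)=-L^k\phi(t)+\frac{k\log L}{L-1}+O(1).
\]

(b) The function $\phi$ is differentiable outside a set which is at most
countable. If it is differentiable at $t$ then $\phi'(t)<0$, and for every
sequence $t_k\to t$,
\[
u_{t_k}(k)\sim A_k(t)\,e^{-L^k\phi(t_k)},
\qquad
\frac{\dot u_{t_k}(k)}{u_{t_k}(k)}\sim L^k|\phi'(t)|,
\]
where $A_k(t)=\bigl(L^{k+L/(L-1)}|\phi'(t)|/\alpha\bigr)^{1/(L-1)}$.

(c) There is $C=C(\alpha,\beta,L)$ such that
$\phi(t+1)\le L^{-k}(C-\log u_t(k))$ for all $t\ge0$ and $k\ge0$.
\end{thm}

\begin{cor}
\label{C:life}
Let $u_0$ have finite support. For $a>0$ let $T_a=\sup\{t:\phi(t)>a\}$, which
lies in $(0,\infty]$.

(a) The CLT holds on $[0,T]$ for the weight $w(k)=e^{-aL^k}$ if and only if
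$T<T_a$.

(b) Let $\rho<1$, and let every queue start with $m$ customers. If $m$ is large
enough, then the CLT in $L_2(\pi)$ holds for small $T$, but condition (iii)
fails for every $T\ge1$, although $u_t\to\ut$.
\end{cor}

\begin{proof}
By Theorem~\ref{T:tail}(a), the series $\sum u_T(k)e^{aL^k}$ converges exactly
when $a<\phi(T)$. Likewise $\sum u_T(k)/\pi(k)$ converges if $\phi(T)>\pht$ and
diverges if $\phi(T)<\pht$. In (b), Theorem~\ref{T:tail}(c) gives
$\phi(1)\le CL^{-m}$.
\end{proof}

Thus the far tail never forgets a large initial backlog. The exponent $\phi$
can be observed in the finite network through the longest queue. Let
$Q^N_t=\max_iX^N_i(t)$ and $\tau^N_k=\inf\{t:Q^N_t\ge k\}$.

\begin{thm}
\label{T:max}
Let $u_0$ have finite support, and let $t>0$.

(a) Let $N\to\infty$ in such a way that $\log_L(\log N/\phi(t))$ stays bounded
away from the integers. Then
$\PP\bigl(Q^N_t=\lfloor\log_L(\log N/\phi(t))\rfloor\bigr)\to1$.

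(b) Let $\phi$ be differentiable at $t$, and let $N_k$ be integers such that
$L^{-k}\log N_k\to\phi(t)$. For large $k$ define $t_k$ by
$L^k\phi(t_k)=\log(N_kA_k(t))$. Then $t_k\to t$ and
\[
\lim_{k\to\infty}\PP\Bigl(L^k|\phi'(t)|\,(\tau^{N_k}_k-t_k)>x\Bigr)
=\exp(-e^x),\qquad x\in\RR .
\]
\end{thm}

In the setting of (b), the longest queue thus reaches a new level at a
deterministic time, up to a Gumbel-type fluctuation of order $1/\log N$.

\subsection{The invasion front}

Let $\rho<1$ and $b_k=L\rho^{L^k}$, so that $\pi(k)=b_1\cdots b_{k-1}$. On
$\ell_2$, indexed by $k\ge1$, define
\[
Bx(k)=x(k)-\sqrt{b_k}\,x(k+1),
\qquad
\gamma=\gamma(\rho)=\inf_{\|x\|_2=1}\|Bx\|_2^2 .
\]
The isometry $x\mapsto x/\sqrt\pi$ from $L_2(\pi)$ to $\ell_2$ carries
$-\lin(\ut)$ to $\beta BB^*$. By the next lemma $B$ is invertible, so $BB^*$ and
$B^*B$ have the same spectrum. Hence $\beta\gamma$ is the spectral gap of
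\cite[Theorem~2.9]{G05}.

\begin{lem}
\label{L:gap}
The operator $B$ is invertible. The function $\gamma$ is continuous and strictly
decreasing on $(0,1)$, with $\gamma(0+)=1$ and $\gamma(1-)=0$.
\end{lem}

\begin{proof}
The weighted shift $S=I-B$ is compact and $\|S^n\|^2=\pi(n+1)$. Hence
$B^{-1}=\sum_{n\ge0}S^n$ converges in norm, locally uniformly in
$\rho\in[0,1)$. So $\gamma=\|B^{-1}\|^{-2}$ is continuous and $\gamma(0+)=1$.
The nonzero entries of $B^{-1}$ are $(b_i\cdots b_{j-1})^{1/2}$ for $i\le j$.
They tend to $L^{(j-i)/2}$ as $\rho\to1$, and so $\gamma(1-)=0$.

Since $B^{-1}-I$ is compact and $\|B^{-1}\|^2\ge1+b_1>1$, the norm of $B^{-1}$ is
attained at some unit vector, which we may take nonnegative. It is not the first
basis vector, which is fixed by $B^{-1}$. The entries above the diagonal
increase strictly with $\rho$, hence so does the norm.
\end{proof}

The function $I(v)=v\log(eL/v)-1$ is increasing on $(0,L)$, and has a unique
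zero $c_*$ there, with $c_*<1$. Let
\begin{equation}
\label{speed}
\theta=\min(\gamma,1-c_*),
\qquad
c=c(\rho)=\frac{\theta}{\log(L/(1-\theta))}\,.
\end{equation}
By Lemma~\ref{L:gap} there is a unique $\rho_c$ in $(0,1)$ such that
$\gamma(\rho_c)=1-c_*$. The derivative of $c$ in $\theta$ has the sign of
$I(1-\theta)$. Therefore
\[
c(\rho)=c_*\ \text{ for }\rho\le\rho_c,
\qquad
c(\rho)\ \text{ decreases strictly from $c_*$ to $0$ on }[\rho_c,1).
\]
For $L=2$ we have $c_*=0.3733\ldots$, and a numerical evaluation, not used
below, gives $\rho_c\approx0.31$. Our main result on large times is the
following.

\begin{thm}
\label{T:front}
Let $\rho<1$. Let the network start empty or, more generally, let $u_0$ have
finite support and satisfy $u_0(k)<\ut(k)$ for all $k\ge1$.

(a) If $0<c'<c<c''$ then, as $t\to\infty$,
\[
\sup_{k\le c'\beta t}\Bigl|\frac{u_t(k)}{\ut(k)}-1\Bigr|\to0,
\qquad
\sup_{k\ge c''\beta t}\frac{u_t(k)}{\ut(k)}\to0 .
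\]

(b) We have $\phi(t)-\pht=L^{-(c+o(1))\beta t}$ as $t\to\infty$. Hence the
lifetime $T_a$ is finite if and only if $a>\pht$, and
\[
T_a\sim\frac{1}{c\beta}\log_L\frac1{a-\pht}\qquad\text{as }a\downarrow\pht .
\]

(c) Let $t_N=s\log_L\log N$ with $s>0$. Then, in probability,
\[
\max_{k\,:\,\ut(k)\ge N^{-1/3}}\Bigl|\frac{R^N_{t_N}(k)}{\ut(k)}-1\Bigr|
\longrightarrow
\begin{cases}1&\text{if }s<1/(c\beta),\\ 0&\text{if }s>1/(c\beta).\end{cases}
\]
\end{thm}

The two regimes have the following interpretation. For $\beta=1$ and large $k$,
the ratio $p_k=u(k)/\ut(k)$ nearly solves $\dot p_k=p_{k-1}^L-p_k$. This is the
equation for the probability that an $L$-ary Yule tree has completed $k$
generations. For $L=2$ its speed $c_*$ is the constant found by
Devroye~\cite{D} for the saturation level of binary search trees; see Majumdar
and Krapivsky~\cite{MK} for the traveling front viewpoint on such constants. The
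front is fed by the low levels, which relax at rate $\gamma$. For $\rho>\rho_c$
they are too slow to sustain the speed $c_*$.

\section{The proofs}
\label{S:proofs}

The letter $C$ denotes finite positive constants which may change from line to
line. Unless otherwise stated, they may depend on $\alpha$, $\beta$, $L$, $u_0$
and a fixed horizon $T$, but not on $N$, $k$ or $t\le T$.

\subsection{The admissible weights}

\begin{lem}
For $0\le s\le t$ and $k\ge1$,
\begin{gather}
\label{mono}
u_s(k)\le e^{\beta(t-s)}u_t(k),\\
\label{duh}
u_t(k)\le u_0(k)+\alpha\int_0^tu_r(k-1)^L\,dr\le e^{(\alpha+\beta)t}u_t(k).
\end{gather}
\end{lem}

\begin{proof}
Integrate the inequalities $\dot u(k)\ge-\beta u(k)$ and
$\alpha u(k-1)^L-(\alpha+\beta)u(k)\le\dot u(k)\le\alpha u(k-1)^L$.
\end{proof}

Let $f_N(r)=\prod_{i=0}^{L-1}(Nr-i)/(N-i)$ for $r$ in $\{0,1/N,\dots,1\}$. Then
\begin{equation}
\label{fN}
0\le r^L-f_N(r)\le L^3r^{L-1}/N .
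\end{equation}
Indeed, $f_N(r)=0$ if $Nr<L$. Otherwise each factor lies in $[0,r]$ and is
within $L/(N-L+1)\le L^2/N$ of $r$.

Set $F^N_+(v)(k)=\alpha f_N(v(k-1))-\alpha f_N(v(k))$. The coordinate $R^N(k)$
jumps by $1/N$ at rate $NF^N_+(R^N)(k)$ and by $-1/N$ at rate $NF_-(R^N)(k)$. As
in \cite{G03}, the Dynkin formula gives
\begin{equation}
\label{dyn}
Z^N_t=Z^N_0+\int_0^tD_s\,ds+M^N_t,
\qquad
D_s=\sqrt N\bigl((F^N_+-F_-)(R^N_s)-F(u_s)\bigr),
\end{equation}
where $M^N(k)$ is a martingale with bracket
$\int_0^t(F^N_++F_-)(R^N_s)(k)\,ds$.

\begin{lem}
\label{L:sup}
There is $C=C(\alpha,\beta,L)$ such that
$\EE\sup_{t\le T}\|Z^N_t\|_\infty\le Ce^{CT}$ for all $T$ and $N$.
\end{lem}

\begin{proof}
The Dvoretzky-Kiefer-Wolfowitz inequality bounds $\EE\|Z^N_0\|_\infty$. The sum
over $k$ of the brackets telescopes, so Doob's inequality gives
$\EE\sup_{t\le T}\|M^N_t\|_\infty^2\le4(\alpha+\beta)T$. By \eqref{fN} we have
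$\|D_s\|_\infty\le C(\|Z^N_s\|_\infty+1)$. The Gronwall Lemma concludes.
\end{proof}

The next lemma controls each coordinate on its own scale. Let
\[
\zeta=N^{-2/5},\qquad \eta=\zeta^3=N^{-6/5},\qquad
\sigma=\inf\{t:\|R^N_t-u_t\|_\infty>\zeta\}.
\]
These choices ensure that $\PP(\sigma\le T)\to0$, by Lemma~\ref{L:sup}, and that
$N\eta\to0$. For $s<\sigma$ and $j\ge0$, the bound \eqref{fN} yields
\begin{equation}
\label{loc}
\sqrt N\,\bigl|f_N(R^N_s(j))-u_s(j)^L\bigr|
\le C(u_s(j)+\zeta)^{L-1}\bigl(|Z^N_s(j)|+N^{-1/2}\bigr).
\end{equation}
We also have, at all times,
\begin{equation}
\label{int}
R^N_s(k)\le2u_s(k)+4Z^N_s(k)^2 .
\end{equation}
Indeed, if $R=R^N_s(k)$ exceeds $2u_s(k)$, then $NR$ is a positive integer and
so $R\le NR^2\le4N(R-u_s(k))^2$.

\begin{lem}
\label{L:key}
For all large $N$, all $t\le T$ and all $k\ge1$,
\begin{gather}
\label{key}
\EE\sup_{s\le t\wedge\sigma}Z^N_s(k)^2\le C(u_t(k)+\eta),\\
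\label{reach}
\PP\Bigl(\sup_{s\le t}R^N_s(k)>0,\ \sigma>T\Bigr)\le CN(u_t(k)+\eta).
\end{gather}
\end{lem}

\begin{proof}
Let $\lambda\ge1$; the constants $C$ will not depend on $\lambda$ until it is
fixed. Set
\[
\Gamma=\sup_{t\le T,\ k\ge1}
\frac{\EE\sup_{s\le t\wedge\sigma}Z^N_s(k)^2}{e^{\lambda t}(u_t(k)+\eta)},
\]
which is finite since $Z^N_s(k)^2\le N$. By \eqref{mono} and \eqref{duh},
\begin{equation}
\label{budget}
u_0(k)+\int_0^t\bigl(u_s(k-1)^L+u_s(k)+\eta\bigr)ds\le C(u_t(k)+\eta).
\end{equation}

We first bound the drift. Let $y_s=u_s(k-1)+\zeta$. By \eqref{loc}, for
$s<\sigma$,
\[
|D_s(k)|\le C\Bigl(y_s^{L-1}\bigl(|Z^N_s(k-1)|+N^{-1/2}\bigr)
+|Z^N_s(k)|+|Z^N_s(k+1)|\Bigr).
\]
Both $u_s(k-1)+\eta$ and $1/N$ are at most $y_s$. Moreover
$y_s^{2L-1}\le C(u_s(k-1)^L+\eta)$, because $2L-1\ge\max(L,3)$. Since
$u_s(k+1)\le u_s(k)$, we obtain
\[
\EE\bigl[D_s(k)^2;\,s<\sigma\bigr]
\le C(1+\Gamma)e^{\lambda s}\bigl(u_s(k-1)^L+u_s(k)+\eta\bigr).
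\]
The Cauchy-Schwarz inequality and \eqref{budget} now give
\[
\EE\Bigl(\int_0^{t\wedge\sigma}|D_s(k)|\,ds\Bigr)^2
\le\frac{e^{\lambda t}}\lambda\int_0^te^{-\lambda s}
\EE\bigl[D_s(k)^2;\,s<\sigma\bigr]ds
\le C\,\frac{1+\Gamma}\lambda\,e^{\lambda t}(u_t(k)+\eta).
\]

Next we bound the bracket. Its density is at most
$\alpha R^N_s(k-1)^L+\beta R^N_s(k)$. For the second term we use \eqref{int}. For
the first one and $s<\sigma$ we use
\[
R^N_s(k-1)^L\le2^L\bigl(u_s(k-1)^L+\zeta^{L-2}N^{-1}Z^N_s(k-1)^2\bigr).
\]
For $a$ in $[0,1]$ we have $\zeta^{L-2}N^{-1}(a+\eta)\le2N^{-1/5}(a^L+\eta)$.
This follows from $\zeta/N=N^{-1/5}\eta$ if $L\ge3$, and from
$a/N=N^{-2/5}a\sqrt\eta$ if $L=2$. Taking $a=u_s(k-1)$, and using \eqref{mono}
and \eqref{budget}, we find
\[
\EE\langle M^N(k)\rangle_{t\wedge\sigma}
\le C\Bigl(1+(\lambda^{-1}+N^{-1/5})\Gamma e^{\lambda t}\Bigr)(u_t(k)+\eta).
\]

Finally $\EE Z^N_0(k)^2\le u_0(k)$. Hence \eqref{dyn} and Doob's inequality yield
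$\Gamma\le C+C(\lambda^{-1}+N^{-1/5})\Gamma$. Fixing $\lambda$ large and then
taking $N$ large proves \eqref{key}. The bound \eqref{reach} follows from the
Markov inequality at level $1/N$, together with \eqref{int}, \eqref{mono} and
\eqref{key}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{T:clt}]
Let $k_N$ be the least $k$ such that $u_T(k)\le\eta$. Let $\Omega_N$ be the event
that $\sigma>T$ and $R^N_t(k_N)=0$ for all $t\le T$. Then $\PP(\Omega_N)\to1$ by
\eqref{reach}. For large $N$ and all $k$,
\begin{equation}
\label{good}
\EE\Bigl[\sup_{t\le T}Z^N_t(k)^2;\,\Omega_N\Bigr]\le Cu_T(k).
\end{equation}
For $k<k_N$ this follows from \eqref{key}. For $k\ge k_N$ it holds because
$Z^N_t(k)^2=Nu_t(k)^2\le CN\eta\,u_T(k)$ on $\Omega_N$. By \eqref{fidi} and the
Fatou Lemma, we also have $\EE\sup_{t\le T}Z_t(k)^2\le Cu_T(k)$.

Assume (i). By \eqref{mono} and dominated convergence, $(u_t(k))_{k\ge1}$ is
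continuous in $L_2(w)$ on $[0,T]$. Since $R^N_t$ has finite support, $Z^N$ has
paths in $\DD([0,T],L_2(w))$. The bound on $Z$ shows that a.s.\ $\Pi_nZ\to Z$ in
$L_2(w)$, uniformly on $[0,T]$. By \eqref{good}, for $\delta>0$,
\[
\limsup_{N\to\infty}
\PP\Bigl(\sup_{t\le T}\|Z^N_t-\Pi_nZ^N_t\|_{L_2(w)}>\delta\Bigr)
\le\frac C{\delta^2}\sum_{k>n}\frac{u_T(k)}{w(k)},
\]
which tends to $0$ as $n\to\infty$. With \eqref{fidi} and the approximation
theorem \cite[Theorem~3.2]{B}, this proves (ii). Clearly (ii) implies (iii).

Assume (iii). By \eqref{fidi},
$\PP(\|\Pi_nZ_T\|_{L_2(w)}>r)\le\limsup_N\PP(\|Z^N_T\|_{L_2(w)}>r)$ for all $n$,
so the Gaussian sequence $Z_T$ is a.s.\ in $L_2(w)$. Fernique's theorem then
gives $\sum_k\EE Z_T(k)^2/w(k)<\infty$.

It remains to bound these variances from below. Let $\Phi_{s,t}$ be the
evolution operator of $\dot z_t=\lin(u_t)z_t$, in the space with weight $2^k$,
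so that $Z_T=\Phi_{0,T}Z_0+\int_0^T\Phi_{s,T}\,dM_s$. The matrix
$\lin(u_t)+(\alpha L+\beta)I$ is nonnegative. By Picard iteration, so is
$\Phi_{s,T}$, and its diagonal entries are at least $e^{-(\alpha L+\beta)T}$. The
covariances of $Z_0$ are nonnegative as well. Keeping only diagonal terms,
\[
\EE Z_T(k)^2\ge e^{-2(\alpha L+\beta)T}
\Bigl(u_0(k)(1-u_0(k))+\int_0^TF_+(u_s)(k)\,ds\Bigr).
\]
As soon as $u_0(k)\le1/2$, the last factor is at least $u_T(k)/2$ by
\eqref{ode}. This proves (i).
\end{proof}

\subsection{The tail exponent}

Let $m\ge0$ be such that $u_0(m)>0=u_0(m+1)$, and fix $T$. By \eqref{duh},
$u_t(k)>0$ for all $t>0$ and all $k$. By \eqref{mono} and \eqref{duh},
\begin{equation}
\label{power}
u_t(k)\le\alpha Te^{L\beta T}u_t(k-1)^L,\qquad t\le T,\ k>m .
\end{equation}
We iterate this at $t=T$, starting from a level at which $u_T$ is small enough,
and use \eqref{mono}. This gives
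\begin{equation}
\label{dexp}
\sup_{t\le T}u_t(k)\le C\exp(-L^k/C).
\end{equation}
For $k>m$ we define on $(0,T]$
\[
r_k=\frac{\alpha u(k-1)^L}{u(k)},\qquad g_k=L^{-k}r_k,\qquad
\omega_k=\beta\frac{u(k+1)}{u(k)}-\alpha u(k)^{L-1}.
\]
Then \eqref{ode}, \eqref{power} and \eqref{dexp} yield
\begin{equation}
\label{logder}
\frac{\dot u(k)}{u(k)}=r_k-\beta+\omega_k,
\qquad \sum_{k>m}\,\sup_{(0,T]}|\omega_k|<\infty .
\end{equation}
Let $h$ solve $\dot h=1+(L-1)\beta h$ with $h(0)=0$. The next lemma shows that
the high levels are always growing fast, even while the network is draining.

\begin{lem}
\label{L:rate}
For $k\ge m+2$ we have $C^{-1}\le hg_k\le C$ and $\dot g_k\ge-C/h^2$ on $(0,T]$.
\end{lem}

\begin{proof}
Let $P_k=hr_k$. Define $n_m=0$ and $n_k=1+Ln_{k-1}$. By \eqref{duh} and
induction, $u_t(k)\sim\kappa_kt^{n_k}$ as $t\to0$, where $\kappa_m=u_0(m)$ and
$\kappa_k=\alpha\kappa_{k-1}^L/n_k$. Hence, for $k>m$, the function $P_k$ extends
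to a positive continuous function on $[0,T]$ with $P_k(0)=n_k$. By
\eqref{logder} and the choice of $h$, for $k\ge m+2$,
\begin{equation}
\label{logistic}
h\,\dot P_k/P_k=1+\delta_k+LP_{k-1}-P_k,
\qquad \delta_k=h(L\omega_{k-1}-\omega_k).
\end{equation}
The numbers $\Delta_k=\sup_{(0,T]}|\delta_k|$ are summable.

If the maximum of $P_k$ on $[0,T]$ is attained at some $t>0$, then
$\dot P_k(t)\ge0$; at a minimum the inequality is reversed. Using
\eqref{logistic} at such points, and $P_k(0)=1+LP_{k-1}(0)$ otherwise, we obtain
\[
\max P_k\le1+\Delta_k+L\max P_{k-1},
\qquad
\min P_k\ge1-\Delta_k+L\min P_{k-1}.
\]
Since $\Delta_k\le1$ for large $k$, it follows that $C^{-1}L^k\le P_k\le CL^k$.
This is the first assertion.

Now let $\xi_k=P_k/(LP_{k-1})-1$. For $k\ge m+3$, subtracting two consecutive
equations \eqref{logistic} gives
\[
\frac{h\,\dot\xi_k}{1+\xi_k}
=\delta_k-\delta_{k-1}-LP_{k-1}\xi_k+P_{k-1}\frac{\xi_{k-1}}{1+\xi_{k-1}}
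\le\Delta_k+\Delta_{k-1}+P_{k-1}(\xi_{k-1}-L\xi_k).
\]
Also $\xi_k(0)=1/(Ln_{k-1})\le\xi_{k-1}(0)/L$. The same argument at a maximum of
$\xi_k$ yields
\[
L^k\max\xi_k\le L^{k-1}\max\xi_{k-1}+C(\Delta_k+\Delta_{k-1}).
\]
Hence $\xi_k\le CL^{-k}$ and $P_k-LP_{k-1}\le C$. By \eqref{logistic},
$h\dot P_k/P_k\ge-C$. The second assertion follows, since
$\dot g_k=g_k(\dot P_k/P_k-\dot h/h)$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{T:tail}]
Let $\phi_k=-L^{-k}\log u(k)$. By the definition of $r_k$,
$\phi_k-\phi_{k-1}=L^{-k}\log(L^kg_k/\alpha)$. By Lemma~\ref{L:rate}, with $T$
arbitrary, $\phi_k$ converges locally uniformly on $(0,\infty)$ to a continuous
function $\phi$, which is positive by \eqref{dexp}. Summing the increments,
\begin{equation}
\label{series}
\log u_t(k)+L^k\phi(t)
=\frac{k\log L}{L-1}+\frac{L\log L}{(L-1)^2}
+\sum_{i\ge1}L^{-i}\log\frac{g_{k+i}(t)}\alpha .
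\end{equation}
The last series is locally bounded in $t$, uniformly in $k$. By \eqref{logder},
for $0<s<t\le T$,
\begin{equation}
\label{incr}
\phi(s)-\phi(t)=\lim_{k\to\infty}\int_s^tg_k(r)\,dr,
\end{equation}
and this lies between $C^{-1}\int_s^tdr/h(r)$ and $C\int_s^tdr/h(r)$. This proves
(a), and shows that $\phi'<0$ wherever it exists.

Fix $s>0$. By Lemma~\ref{L:rate} there is $K$ such that the functions
$t\mapsto\int_s^tg_k(r)\,dr+Kt^2$ are all convex on $[s,T]$. By \eqref{incr} they
converge to $\phi(s)-\phi(t)+Kt^2$, which is therefore convex, and so
differentiable outside a countable set. Let $t$ in $(s,T)$ be a point of
differentiability. The derivatives of a convergent sequence of convex functions
converge at such a point, along any sequence of arguments tending to it
\cite[Theorem~24.5]{R}. Hence $g_{k+i}(t_k)\to|\phi'(t)|$ for each $i\ge0$. Now
(b) follows from \eqref{logder} and from dominated convergence in
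\eqref{series}.

For (c), apply \eqref{duh} to the solution started at time $t$ and use
\eqref{mono}. For $0<s\le1$ this gives
\[
u_{t+s}(k+1)\ge\alpha e^{-\alpha-(L+1)\beta}\,s\,u_t(k)^L .
\]
With $s_i=t+1-2^{-i}$ we deduce that
$\phi_{k+i}(s_i)\le\phi_{k+i-1}(s_{i-1})+L^{-k-i}(C+i\log2)$ for $i\ge1$, where
$C=C(\alpha,\beta,L)$. We sum over $i$ and use the locally uniform convergence
of $\phi_k$.
\end{proof}

\subsection{The longest queue}

\begin{proof}[Proof of Theorem~\ref{T:max}]
Fix $T>t$. In (a), let $k$ be the integer part in the statement.
Theorem~\ref{T:tail}(a) gives $Nu_t(k)\to\infty$ and $Nu_t(k+1)\to0$. Hence
$\PP(Q^N_t>k)\to0$ by \eqref{reach}. By \eqref{key},
\[
\PP(Q^N_t<k,\ \sigma>T)\le C\,\frac{u_t(k)+\eta}{Nu_t(k)^2}\to0 .
\]

In (b), write $N=N_k$ and $\tau=\tau^N_k$, and take $k>m$. Since $\phi$ is
continuous and strictly decreasing, $t_k$ is well defined for large $k$ and
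$t_k\to t$. Let $s_k=t_k+x/(L^k|\phi'(t)|)$. By Theorem~\ref{T:tail}(b) we have
$Nu_{t_k}(k)\to1$, and then $Nu_{s_k}(k)\to e^x$ by the mean value theorem
applied to $\log u(k)$. By \eqref{logder} and Lemma~\ref{L:rate},
$\alpha u(k-1)^L=(1+O(L^{-k}))\dot u(k)$ uniformly on $(0,T]$. Hence
\[
\alpha N\int_0^{s_k}u_s(k-1)^L\,ds\to e^x .
\]

Let $H_s=\alpha N\int_0^sf_N(R^N_r(k-1))\,dr$. For $s\le s_k$ we have
$u_s(k-1)\le Cu_{s_k}(k-1)=N^{-1/L+o(1)}$. So \eqref{loc} and \eqref{key} give,
uniformly in $s\le s_k$,
\[
N\,\EE\Bigl[\bigl|f_N(R^N_s(k-1))-u_s(k-1)^L\bigr|;\,s<\sigma\Bigr]
\le N^{\frac{L-1}{2L}+o(1)}\bigl(N^{-1/L}+N^{-2/5}\bigr)^{L-1}.
\]
This tends to $0$ because $1/(2L)<\min(1/L,2/5)$. Thus $H_{s_k}\to e^x$ in
probability.

Before $\tau$, the rate at which level $k$ is first reached is $\dot H_s$, so
$\mathbf{1}_{\tau>s}e^{H_s}$ is a martingale with mean $1$. We stop it when $H$
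reaches $e^x+1$. The stopped martingale is bounded uniformly in $k$, and the
probability that it is stopped before $s_k$ tends to $0$. Taking expectations at
time $s_k$ gives $1=\exp(e^x)\,\PP(\tau>s_k)+o(1)$.
\end{proof}

\subsection{The invasion front}

By a change of time scale we assume that $\beta=1$ and $\alpha=\rho<1$. We take
the network to start empty, except where stated in the final proof. Constants
now depend on $\rho$, $L$ and the parameters in each statement, and no horizon
is involved. We bound the front from both sides, as is usual for Fisher-KPP
equations, see Aronson and Weinberger~\cite{AW}.

Since $u_0$ is the least element of $\mathcal{V}$, order preservation shows that
$u_t$ is nondecreasing in $t$ and that $u_t\le\ut$. Let
\[
d=\ut-u,\qquad p_k=u(k)/\ut(k),\qquad \eps_k=1-p_k,\qquad \chi(x)=1-(1-x)^L .
\]
Summing \eqref{ode} gives $\rho u(k)^L-u(k+1)=\sum_{j>k}\dot u(j)\ge0$. As
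$\ut(k+1)=\rho\ut(k)^L$, this means that
\begin{equation}
\label{pk}
p_{k+1}\le p_k^L,\qquad\text{so that}\qquad\eps_{k+1}\ge\chi(\eps_k)\ge\eps_k .
\end{equation}
Dividing \eqref{ode} by $\ut(k)$ gives
$\dot\eps_k=\chi(\eps_{k-1})-\eps_k+\rho^{L^k}(\eps_{k+1}-\chi(\eps_k))$.
Therefore
\begin{equation}
\label{sand}
\chi(\eps_{k-1})-\eps_k\le\dot\eps_k
\le L\eps_{k-1}-\eps_k+\rho^{L^k}\eps_{k+1},\qquad k\ge1 .
\end{equation}
We first show that the low levels relax at rate $\gamma$.

\begin{lem}
\label{L:low}
(a) For each $k$ there is $C_k$ such that $\eps_k(t)\le C_ke^{-\gamma t}$ for all
$t\ge0$.

(b) For each $\gamma'>\gamma$ there are $n$ and $C$ such that
$\eps_n(t)\ge C^{-1}e^{-\gamma't}$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $V(k)=\sum_{j\ge k}d(j)$ for $k\ge1$; such sums of tails are already used in
\cite{VDK}. By convexity,
\[
\dot V(k)=\rho\bigl(\ut(k-1)^L-u(k-1)^L\bigr)-d(k)\le b_{k-1}d(k-1)-d(k),
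\]
where $d(0)=0$. Put $x=V/\sqrt\pi$. Then $d/\sqrt\pi=Bx$, and the last inequality
reads $\dot x\le-B^*Bx$ coordinatewise. Both $x(k)$ and $|\dot x(k)|$ are at most
$C\ut(k)/\sqrt{\pi(k)}$, which is square summable. Since $x\ge0$,
\[
\frac{d}{dt}\|x\|_2^2\le-2\|Bx\|_2^2\le-2\gamma\|x\|_2^2 .
\]
As $d(k)\le V(k)$, this proves (a).

For (b), note that
\[
\dot d(k)=\hat b_{k-1}d(k-1)-(1+\hat b_k)d(k)+d(k+1),
\qquad
\hat b_k=\rho\sum_{i=0}^{L-1}\ut(k)^iu(k)^{L-1-i},
\]
and that $|\hat b_k(t)-b_k|\le C_ke^{-\gamma t}$ by (a). The upper left
$n\times n$ block of $\lin(\ut)$ is similar to that of $-BB^*$. By the Rayleigh
formula, its largest eigenvalue $-\gamma_n$ tends to $-\gamma$. Fix $n$ such that
$\gamma_n\le\gamma'$. By the Perron-Frobenius theorem, the block has a left
eigenvector $(\ell_k)_{k\le n}$ for $-\gamma_n$ with positive entries. Since
$d\ge0$, the function $W=\sum_{k\le n}\ell_kd(k)$ satisfies
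$\dot W\ge-(\gamma_n+Ce^{-\gamma t})W$, and so $W\ge C^{-1}e^{-\gamma't}$. Finally
$W\le C\eps_n$ by \eqref{pk}.
\end{proof}

\begin{lem}
\label{L:behind}
Let $\theta$ be as in \eqref{speed} and let $\Lambda>L/(1-\theta)$. Then
$\eps_k(t)\le C\Lambda^ke^{-\theta t}$ for all $k$ and $t$.
\end{lem}

\begin{proof}
Choose $n$ such that $L/\Lambda+\rho^{L^n}\Lambda\le1-\theta$. Since
$\theta\le\gamma$, Lemma~\ref{L:low}(a) provides $C\ge1$ such that
$y_k(t)=\eps_k(t)-C\Lambda^ke^{-\theta t}$ is nonpositive for $k\le n$ and all $t$.
For $k>n$ we have $y_k(0)\le0$, and \eqref{sand} gives
\[
\dot y_k\le Ly_{k-1}-y_k+\rho^{L^k}y_{k+1}.
\]
Hence $Y=\sup_ky_k^+$, which is at most $1$, satisfies
$Y(t)\le(L+1)\int_0^tY(s)\,ds$. So $Y=0$.
\end{proof}

\begin{lem}
\label{L:ahead}
For each $c''>c$ there are $x_0>0$ and $n$ such that, for all large $t$,
\[
p_k(t)\le\exp\bigl(-x_0L^{k-n-c''t}\bigr),\qquad k\ge n+c''t .
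\]
\end{lem}

\begin{proof}
It suffices to consider $c''$ close to $c$. We claim that there is $v\ge c''$
such that, with $q=c''/v$,
\begin{equation}
\label{choice}
I(v)>0,\qquad qI(v)>(1-q)\gamma .
\end{equation}
If $\gamma\ge1-c_*$ then $c=c_*$, and we take $v=c''$. Otherwise we take
$v=1-\gamma$. Then $v>c_*$, so $I(v)>0$, while $I(v)=\gamma(v/c-1)$ by
\eqref{speed}. Thus $v>c$, we may assume that $c''\le v$, and
$qI(v)-(1-q)\gamma=\gamma(c''/c-1)>0$. This proves the claim.

By \eqref{choice} we can choose $0<\kappa<I(v)$ and $\gamma'>\gamma$ such that
$q\kappa>(1-q)\gamma'$. By Stirling's formula there are $L'$ in $(1,L)$ and an
integer $j\ge1$ such that, with $s=j/v$,
\[
e^{-s}\frac{(L's)^j}{j!}\ge e^{\kappa s}.
\]
Choose $x_1$ in $(0,1)$ such that $\chi(x)\ge L'x$ on $[0,x_1]$, and let
$x_0=x_1e^{-Ls}$.

Given $k\ge1$ and $t\ge0$, let $x=\min(\eps_k(t),x_0)$. Then
\[
\eps_{k+i}(t+r)\ge x\,e^{-r}\frac{(L'r)^i}{i!},\qquad 0\le r\le s,\ i\ge0 .
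\]
For $i=0$ this holds since $\dot\eps_k\ge-\eps_k$. The right-hand side never
exceeds $x_1$ and $\chi$ is increasing, so the step from $i$ to $i+1$ follows by
integrating the first inequality in \eqref{sand}. In particular
$\eps_{k+j}(t+s)\ge e^{\kappa s}\min(\eps_k(t),x_0)$.

Let $n$ be given by Lemma~\ref{L:low}(b). We iterate the last inequality
$i=\lfloor qt/s\rfloor$ times, starting from level $n$ at time $t-is$. This gives
\[
\eps_{n+ij}(t)\ge\min\bigl(x_0,\ e^{\kappa is}\eps_n(t-is)\bigr)
\ge\min\bigl(x_0,\ C^{-1}e^{(q\kappa-(1-q)\gamma')t}\bigr).
\]
Hence $p_{n+ij}(t)\le1-x_0\le e^{-x_0}$ for large $t$. Since $ij\le c''t$, the
lemma follows from \eqref{pk}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{T:front}]
For $c'<c$ we can choose $\Lambda$ in Lemma~\ref{L:behind} such that
$c'\log\Lambda<\theta$. This gives the first limit in (a). The second one follows
from Lemma~\ref{L:ahead}, applied with a speed strictly between $c$ and $c''$.

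We have $\phi(t)-\pht=-\lim_kL^{-k}\log p_k(t)$. So Lemma~\ref{L:ahead} gives
$\phi(t)-\pht\ge x_0L^{-n-c''t}$ for large $t$. In the other direction,
Theorem~\ref{T:tail}(c) with $k=\lfloor c't\rfloor$ gives
\[
\phi(t+1)-\pht\le L^{-k}\bigl(C-\log p_k(t)\bigr),
\]
and $p_k(t)\to1$ by (a). Letting $c'$ and $c''$ tend to $c$ proves the first
assertion in (b). The assertions on $T_a$ follow because $\phi$ is continuous
and strictly decreasing.

Now let $u_0$ be as in the theorem, and let $u^\circ$ be the solution started
empty. Since $u^\circ_t\to\ut$ coordinatewise, $u_0\le u^\circ_{t_0}$ for some
$t_0$. Hence $u^\circ_t\le u_t\le u^\circ_{t+t_0}\le\ut$, and (a) and (b) carry over
to $u$.

In (c), the largest level involved is $\log_L\log N+O(1)$. So the assertion with
$u_{t_N}$ in place of $R^N_{t_N}$ follows from (a) and $0\le u\le\ut$. By
Lemma~\ref{L:sup}, this replacement changes the maximum by an amount whose
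expectation is at most $CN^{1/3-1/2}e^{Ct_N}$. This tends to $0$, which proves
(c).
\end{proof}

\end{document}
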